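\documentclass[a4paper,10pt]{article}
\usepackage{a4wide,amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\hL}{\widehat\Lambda}
\newcommand{\tL}{\widetilde\Lambda}
\newcommand{\rme}{\mathrm{e}}

\begin{document}

\title{Hugoniot states from microscopic dynamics:\\
Weak shocks in a chain with conservative noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
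In molecular simulation, Hugoniot curves are computed by looking for a Gibbs state that satisfies the Rankine--Hugoniot relation in average. We prove, for a microscopic model, that a shock does produce this state. The model is a one-dimensional chain of particles with internal energies, bounded forces and bounded internal temperatures. Its Hamiltonian dynamics is perturbed by a nearest-neighbour noise of strength $\sigma$ which conserves length, momentum and energy. The chain starts at equilibrium and is pushed by a piston of small fixed speed. Under Bethe's convexity condition, and for $\sigma$ and $t/\sigma$ large, the relative entropy of a long chain at time $t$ with respect to the two Gibbs states joined by the shock is at most $K(\sigma^{-1/24}+(\sigma/t)^{1/3})\,t$. The shock solution of the full Euler system is therefore obtained whenever $1\ll\sigma\ll t$, however slowly $\sigma$ diverges.
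\end{abstract}

A shock wave compresses and heats a material within a thin layer. To predict the state left behind, one usually avoids simulating this layer. The shocked material is assumed to be at equilibrium, and its temperature is chosen so that the Rankine--Hugoniot energy relation holds in average. This is the principle of the Hugoniostat~\cite{Hugoniostat} and of the sampling dynamics of Maillet and Stoltz~\cite{MS}. Convergence theorems for such methods show that they find a Gibbs measure satisfying the constraint. They do not show that a shock produces this measure, and that point is checked by comparison with direct simulations.

We prove it here for weak shocks in a chain with conservative noise. The Hugoniot state appears neither in the initial condition nor in the equations of motion: the piston is thermally insulating and the chain reaches this state by itself. To our knowledge, this is the first derivation of a shock of the Euler system, energy equation included, from a Hamiltonian dynamics with conservative noise. Earlier results on shocks in chains concern the isothermal system and need $\sigma\gg\sqrt t$. Our error per shocked particle stays bounded by a negative power of $\sigma$ as $t\to\infty$.

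Section~\ref{sec:setting} describes the model and reviews earlier work. The main theorem and the three estimates behind it are stated in Section~\ref{sec:results}, and proved in Section~\ref{sec:proofs}.

\section{Setting of the problem}
\label{sec:setting}

\subsection{The chain and its dynamics}

Consider $N$ particles of unit mass on a line, with a nearest-neighbour potential $V$. Particle $i$ has momentum $p_i$, is separated from particle $i-1$ by $r_i\in\R$, and carries an internal energy $\epsilon_i\in\R$ with entropy $S(\epsilon_i)$. We use the conserved quantities as coordinates, and set
\[
\omega_i=(r_i,p_i,e_i),\qquad e_i=\epsilon_i+\tfrac12p_i^2+V(r_i),\qquad
\pi_i=-V'(r_i),\qquad W(\omega_i)=-S(\epsilon_i).
\]
Thus $\pi_i$ is the microscopic pressure, and $\nabla W=S'(\epsilon)\,(-\pi,p,-1)$. The dynamics is
\begin{equation}
\label{eq:dyn}
\left\{
\begin{aligned}
d\omega_i&=(j_{i-1}-j_i)\,dt+\sqrt{2\sigma}\,(dB_{i-1}-dB_i),\qquad 1\le i\le N,\\
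j_i&=J_i-\sigma\big(\nabla W(\omega_{i+1})-\nabla W(\omega_i)\big),\qquad
J_i=(-p_i,\ \pi_{i+1},\ p_i\pi_{i+1}),
\end{aligned}
\right.
\end{equation}
where $B_1,\dots,B_N$ are independent Brownian motions in $\R^3$. The left end is an insulating piston of speed $u>0$. The right end is in contact with a reservoir at rest, of pressure $P_0$ and inverse temperature $\beta_0>0$. This means
\[
p_0=u,\quad j_0=J_0,\quad B_0=0,\qquad
\pi_{N+1}=P_0,\quad \nabla W(\omega_{N+1})=\Lambda_0:=\beta_0(-P_0,0,-1).
\]
For $\sigma=0$, \eqref{eq:dyn} reduces to Newton's equations with constant internal energies. The noise exchanges length, momentum and energy between neighbours. It is a Ginzburg--Landau noise as in~\cite{Fritz11,MO}, here applied to the energy as well. The internal energies play the same role as in energy-conserving dissipative particle dynamics~\cite{AM,Espanol}, which Stoltz~\cite{Stoltz} used to model shocks.

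\begin{assumption}
\label{ass:pot}
The functions $V$ and $S$ are smooth, with bounded first and second derivatives, and $\inf S'>0$. Moreover,
\[
\liminf_{|x|\to\infty}\operatorname{sign}(x)\,(V'(x)+P_0)>0,\qquad
\liminf_{|x|\to\infty}\operatorname{sign}(x)\,(\beta_0-S'(x))>0.
\]
\end{assumption}

The drift in~\eqref{eq:dyn} is then locally Lipschitz with linear growth. There is a unique global solution, and finite moments remain finite.

\subsection{Equilibrium states and the Hugoniot constraint}

For $\Lambda=\beta(-P,v,-1)$ close to $\Lambda_0$, the one-site Gibbs density is
\[
\psi_\Lambda(\omega)=\exp\big(-W(\omega)+\Lambda\cdot\omega-G(\Lambda)\big)
\ \propto\ \rme^{-\beta(V(r)+Pr)}\;\rme^{-\beta(p-v)^2/2}\;\rme^{S(\epsilon)-\beta\epsilon}.
\]
The normalizing function $G$ is analytic and $G''>0$. Denote by $\langle\cdot\rangle_\Lambda$ averages under the associated product measure. Then $\langle\nabla W\rangle_\Lambda=\Lambda$, and
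\[
\langle\omega_i\rangle_\Lambda=G'(\Lambda)=:(\cV,\ v,\ \cE+v^2/2),\qquad
\langle J_i\rangle_\Lambda=F(\Lambda):=(-v,P,vP).
\]
We label the components of vectors by superscripts $r,p,e$. The flux is a gradient:
\begin{equation}
\label{eq:Pi}
F=\Pi',\qquad \Pi(\Lambda)=\Lambda^r\Lambda^p/\Lambda^e=\beta Pv=\Lambda\cdot F(\Lambda).
\end{equation}
The Euler equations in Lagrangian coordinates are $\partial_tG'(\Lambda)+\partial_xF(\Lambda)=0$. Their characteristic speeds at $\Lambda_0$ are the eigenvalues $-c_0<0<c_0$ of $\Pi''$ relative to $G''$. We require the usual condition under which a compression steepens into a shock~\cite{MP}.

\begin{assumption}[Bethe's condition]
\label{ass:bethe}
At the state $\Lambda_0$, $\partial^2P/\partial\cV^2>0$ at constant thermodynamic entropy.
\end{assumption}

For small $u>0$, there is a unique pair $(\Lambda_*,c)$ near $(\Lambda_0,c_0)$ such that $\Lambda_*$ has velocity $u$ and
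\begin{equation}
\label{eq:RH}
F(\Lambda_*)-F(\Lambda_0)=c\,\big(G'(\Lambda_*)-G'(\Lambda_0)\big).
\end{equation}
The first two components read $u=c(\cV_0-\cV_*)$ and $P_*-P_0=cu$. The third one becomes
\begin{equation}
\label{eq:constraint}
\langle A\rangle_{\Lambda_*}=0,\qquad
A=\epsilon+\tfrac12(p-u)^2+V(r)-\cE_0-\tfrac12(\pi+P_0)(\cV_0-\cV_*).
\end{equation}
This is the constraint in average of~\cite{MS}, written per particle in the thermodynamic limit. The question is whether the dynamics~\eqref{eq:dyn} brings the first $ct$ particles to the state $\Lambda_*$.

\subsection{An example}

Let $P_0>0$, and let $V$ be the Lennard-Jones potential, continued below an arbitrarily small distance by a convex function that is eventually affine. Let $S(\epsilon)=S_1(\beta_0\epsilon)$, where $S_1(x)=c_v\log x$ on a large interval around $c_v>0$, and $S_1$ is concave, increasing and affine near $\pm\infty$. Assumption~\ref{ass:pot} holds. As $\beta_0\to\infty$, Laplace's method shows that the isentrope through $\Lambda_0$ converges locally in $C^2$ to the curve $P=-V'(\cV)$. Since $V'''<0$ at the solution of $V'=-P_0$, Assumption~\ref{ass:bethe} holds at low initial temperature.

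\subsection{Previous derivations of the Euler equations}

\subsubsection{Smooth solutions}

Some mechanism of thermalization is needed, since a piston driven into the integrable Toda chain can leave persistent oscillations behind it~\cite{VDO}. With a conservative noise, Yau's relative entropy method~\cite{Yau} yields the Euler equations as long as their solution is smooth~\cite{OVY,BO}. The method ends with a Gronwall inequality whose rate is the gradient of the solution. For a shock of width $\sigma$, the error is amplified by $\exp(Ct/\sigma)$. We refer to~\cite{CD} for a recent physical discussion of shocks in anharmonic chains.

\subsubsection{Solutions with shocks}

Attractive systems with one conservation law can be treated by coupling~\cite{Rez}. For two conservation laws, compensated compactness was used by Fritz and T\'oth~\cite{FT} for a lattice gas, and by Fritz~\cite{Fritz11} and Marchesani and Olla~\cite{MO} for isothermal chains. On the space and time scale $n$, these works require $\sqrt n\ll\sigma\ll n$. They allow general data and show that limit points are weak solutions, without uniqueness.

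For partial differential equations, the relative entropy with respect to a shock can be controlled if the shock is shifted~\cite{LV} and the entropy is weighted. Kang and Vasseur~\cite{KV} obtained in this way a contraction property for weak viscous shocks of the barotropic Navier--Stokes equations. Our Proposition~\ref{prop:macro} adapts their argument. Weighted sums of marginal entropies were used by Fritz~\cite{Fritz90} for reversible systems in diffusive scaling. What we add is a weighted and shifted entropy for the law of the particle system, for which all errors are confined to the shock layer.

\section{A weighted entropy method}
\label{sec:results}

\subsection{Convergence to the Hugoniot state}

Let $\rho(t)$ be the density of the solution of~\eqref{eq:dyn} started from $\rho(0)=\psi_{\Lambda_0}^{\otimes N}$. Set $H(\rho\,|\,\Psi)=\int\rho\log(\rho/\Psi)$, and
\[
\Psi_t(\omega)=\prod_{i\le ct}\psi_{\Lambda_*}(\omega_i)\prod_{ct<i\le N}\psi_{\Lambda_0}(\omega_i).
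\]

\begin{theorem}
\label{thm:main}
Under Assumptions~\ref{ass:pot} and~\ref{ass:bethe}, there exists $u_{\max}>0$ with the following property. For every $0<u\le u_{\max}$, there is a constant $K$ such that, for all $\sigma\ge K$, $t\ge K\sigma$ and $N\ge Kt$,
\[
\frac1t\,H\big(\rho(t)\,|\,\Psi_t\big)\le K\left(\sigma^{-1/24}+\Big(\frac{\sigma}{t}\Big)^{1/3}\right).
\]
\end{theorem}

\begin{corollary}
\label{cor:hydro}
Under the same assumptions, fix $0<u\le u_{\max}$ and let $\sigma=\sigma_n$, $N=N_n$ satisfy $\sigma_n\to\infty$, $\sigma_n/n\to0$ and $N_n/n\to\infty$. Set $\Lambda(t,x)=\Lambda_*$ for $x<ct$ and $\Lambda(t,x)=\Lambda_0$ otherwise. For $t>0$, $0\le x_1<x_2$, and any function $\phi$ of $m+1$ consecutive sites with at most linear growth,
\[
\frac1n\sum_{nx_1<i\le nx_2}\phi\big(\omega_i(nt),\dots,\omega_{i+m}(nt)\big)
\longrightarrow\int_{x_1}^{x_2}\langle\phi\rangle_{\Lambda(t,x)}\,dx\qquad\text{in }L^1.
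\]
\end{corollary}

The corollary covers the conserved quantities, their currents $J_i$, and the observable $A$ of~\eqref{eq:constraint}.

\begin{remark}
The piston speed does not depend on $\sigma$, so the nonlinear relations~\eqref{eq:RH} are recovered exactly in the limit. For a fixed large $\sigma$, the theorem identifies the state at arbitrarily long times, but only up to an entropy $O(\sigma^{-1/24})$ per shocked particle. We do not prove that this error vanishes at fixed $\sigma$. Nor do we treat strong shocks, unbounded forces, or a noise acting on the momenta alone.
\end{remark}

\subsection{The entropy functional}

Let $\n$ be the unit vector spanning the kernel of the nonpositive matrix $(\Pi''-c_0G'')(\Lambda_0)$, oriented so that $v$ increases along $\n$. Set $g_0=G''(\Lambda_0)[\n,\n]$ and $\kappa=(\Pi'''-c_0G''')(\Lambda_0)[\n,\n,\n]$. The following description of the viscous profile of a shock of amplitude $\lambda^2$ is classical~\cite{MajdaPego}.

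\begin{lemma}
\label{lem:profile}
We have $\kappa>0$. For small $\lambda>0$, there are $c=c_0+O(\lambda^2)$, a $C^3$ curve $\Gamma:[0,1]\to\R^3$ with $\Gamma(1)=\Lambda_0$, and a $C^1$ function $g$ such that, with $\Theta=\Pi-cG$,
\[
g\,\Gamma'=\Theta'(\Gamma)-\Theta'(\Lambda_0),\qquad
\Gamma'=-\lambda^2\big(\n+O(\lambda^2)\big),\qquad
g(y)=\frac{\kappa\lambda^2}{2}\,y(1-y)\big(1+O(\lambda^2)\big).
\]
The state $\Lambda_*=\Gamma(0)$ satisfies~\eqref{eq:RH}. Its velocity $u$ is a continuous increasing function of $\lambda$ which vanishes at $0$.
\end{lemma}

From now on $\lambda$ is small and fixed, $t$ is the final time, and
\[
\eta=\sigma^{-1/8}+\sigma/t
\]
is small in terms of $\lambda$. Constants denoted by $C$ depend only on $V$, $S$ and $\Lambda_0$. The notation $O_*(x)$ stands for a quantity bounded by $K|\log\eta|^Kx$, where $K$ may also depend on $\lambda$.

To confine the profile to a bounded interval, let $y(x)=0$ for $x\le0$, let $y'=g(y)+\eta$ until $y$ reaches $1$ at some point $M=O_*(1)$, and let $y=1$ afterwards. Note that $0\le y'\le C\lambda^2\le1$. For a position $X\in[2\sigma,N-(M+2)\sigma]$, define
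\[
y_k=y\Big(\frac{k-X}{\sigma}\Big),\qquad d_k=y_k-y_{k-1},\qquad
\Gamma_k=\Gamma(y_k),\qquad \Psi^X=\prod_{k=1}^N\psi_{\Gamma_k}(\omega_k).
\]
Let $\rho$ be a density with finite entropy and moments of all orders. Denote by $\rho_k$ and $\Psi^X_k$ the marginals of $\rho$ and $\Psi^X$ on the sites $k,\dots,N$. Our functional is
\begin{equation}
\label{eq:H}
\cH(\rho,X)=H_1+\lambda\sum_kd_kH_k,\qquad H_k=H(\rho_k\,|\,\Psi_k^X).
\end{equation}
It gives the weight $1$ to the shocked material and the weight $1+\lambda$ to the material at rest. On either side of the layer the reference measure is an equilibrium, so no error arises there.

\subsection{The three main estimates}

Suppose also that $\rho$ has finite Fisher information, and write $\E$ for averages under $\rho$. With $\partial f_i=f_i-f_{i-1}$ and $w_{N+1}=0$, set
\[
\xi_i=\nabla W(\omega_i)-\Gamma_i,\qquad
w_i=\nabla_i\log\frac{\rho}{\Psi^X}=\nabla_i\log\rho+\xi_i,\qquad
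\cD=\sigma\sum_{i=2}^{N+1}\E|\partial w_i|^2.
\]
Let $\ell=\lceil\sigma^{3/4}\rceil$, and let $\alpha_j\propto j(\ell+1-j)$, $1\le j\le\ell$, be probability weights. The macroscopic deviation from the profile is measured by
\[
z_k=\sum_{j=1}^\ell\alpha_j\xi_{k+j},\qquad \hL_k=\Gamma_k+z_k,\qquad
\cN=1+\cD+\sum_kd_k\E|z_k|^2.
\]
We interpolate $z_k$ linearly in $x=(k-X)/\sigma$, and view its restriction to $x\in[0,M]$ as a random function $z(y)$ of $y\in[0,1]$.

Some cut-offs are needed for large deviations from the profile. Fix $b>0$ such that $\beta>0$ and the confinement conditions of Assumption~\ref{ass:pot} hold on the closed ball $B(\Lambda_0,8b)$. Outside $B(\Lambda_0,3b)$, redefine $v(\Lambda)$ and $P(\Lambda)$ so that they are bounded and Lipschitz on $\R^3$, and keep $F=(-v,P,vP)$. For a function $f$, write $f(\Lambda'|\Lambda)=f(\Lambda')-f(\Lambda)-f'(\Lambda)\cdot(\Lambda'-\Lambda)$, so that $H(\psi_\Lambda|\psi_{\Lambda'})=G(\Lambda'|\Lambda)$. Since $|\nabla W|\le C(1+|p|)$ and $p$ is Gaussian, there is $c_1>0$ such that
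\begin{equation}
\label{eq:subG}
\log\big\langle\rme^{2c_1\zeta\cdot(\nabla W-\Lambda')}\big\rangle_{\Lambda'}\le c_1|\zeta|^2,
\qquad \zeta\in\R^3,\quad\Lambda'\in B(\Lambda_0,b).
\end{equation}
Take a Lipschitz function $0\le\varphi\le1$, equal to $1$ on $B(\Lambda_0,2b)$ and to $0$ outside $B(\Lambda_0,3b)$. Define
\begin{align*}
\chi(\Lambda,\Lambda')&=\varphi(\Lambda)\,G(\Lambda'|\Lambda)+(1-\varphi(\Lambda))\,c_1|\Lambda-\Lambda'|^2,
\qquad \tau(z)=(|z|-b)_+,\\
\theta(y)&=\lambda^{-1}(1+\lambda y)\,\Gamma'(y)=-\lambda\n+O(\lambda^2),\\
Q(y,z)&=-(\Gamma+\theta)\cdot\big(F(\Gamma+z)-F(\Gamma)\big)+\theta\cdot\Theta''(\Gamma)z
+C_Q\big(\lambda^2|z|^2+\tau(z)(1+|z|)\big),\\
\cY(y,z)&=G(\Gamma+\theta|\Gamma)-\chi(\Gamma+z,\Gamma+\theta),\qquad
Y(z)=\int_0^1\cY(y,z(y))\,dy.
\end{align*}
We take $\lambda$ so small that $\Gamma$ and $\Gamma+\theta$ stay in $B(\Lambda_0,b)$.

The first estimate describes the evolution of $\cH$ when the profile does not move.

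\begin{proposition}
\label{prop:time}
There is a constant $C_Q$, independent of $\lambda$, such that along the dynamics~\eqref{eq:dyn} with $X$ fixed, $\cH$ is absolutely continuous and, at almost every time,
\[
\dot\cH\le-(1-\lambda)\cD+\lambda\,\E\int_0^1Q(y,z)\,dy+O_*(\eta\cN).
\]
\end{proposition}

The second one gives the effect of moving the profile by an amount that depends on the configuration.

\begin{proposition}
\label{prop:shift}
Let $\gamma$ be a function of $\omega$ taking two values in $[0,C]$, and let $\rho^\gamma$ be the law $\rho$ conditioned on the value of $\gamma$. Then $\cH^+=\E\,\cH(\rho^\gamma,X+\sqrt\sigma\,\gamma)$ satisfies
\[
\frac{\cH^+-\cH(\rho,X)}{\sqrt\sigma}\le\lambda\,\E[\gamma Y(z)]+O_*(\eta\cN).
\]
\end{proposition}

The third one is deterministic. It shows that a good choice of $\gamma$ compensates for the term $Q$.

\begin{proposition}
\label{prop:macro}
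There are constants $C_2,c_2>0$ such that the following holds for all small $\lambda$. For $z\in H^1([0,1],\R^3)$, let $\gamma=c/2$ if $Y(z)>0$ and $\gamma=c+C_2$ otherwise. Then
\[
\lambda\left(\int_0^1Q(y,z)\,dy+\gamma Y(z)\right)
\le(1-c_2)\int_0^1g\,|z'|^2\,dy-c_2\lambda^2\int_0^1|z|^2\,dy.
\]
\end{proposition}

\section{Proofs of the results}
\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:profile}}

The derivative of the largest characteristic speed along $\n$ is $\kappa/g_0$. In this direction the entropy is constant and $dv=-c_0\,d\cV$, while $c_0^2=-\partial P/\partial\cV$. Assumption~\ref{ass:bethe} thus means that $\kappa>0$.

Consider the differential equation $d\Lambda/dx=\Theta'(\Lambda)-\Theta'(\Lambda_0)$, with $c$ as a parameter. Near $(\Lambda_0,c_0)$ it has a centre manifold $\Lambda=\Lambda_0+s\n+h(s,c)$ of any prescribed smoothness, with $h\perp\n$ and $Dh(0,c_0)=0$. This manifold contains all nearby equilibria, so that $h(0,c)=0$. The reduced equation is $ds/dx=s\,k(s,c)$, where $k=\kappa s/2-g_0(c-c_0)$ up to second order terms. The equation $k(\lambda^2,c)=0$ determines $c=c_0+O(\lambda^2)$, and then $k(s,c)=\frac\kappa2(s-\lambda^2)(1+O(\lambda^2))$ for $0\le s\le\lambda^2$. The substitution $s=\lambda^2(1-y)$ gives the claims. \qed

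\subsection{Local equilibrium in the shock layer}

Let $\cF_k$ be the $\sigma$-field generated by $\omega_k,\dots,\omega_N$, and let $\nu_k=\rho_k/\rho_{k+1}$ be the law of $\omega_k$ given $\cF_{k+1}$. Note that $z_k$ and $\hL_k$ are $\cF_{k+1}$-measurable. We show that $\nu_k$ is close to a Gibbs measure of parameter $\hL_k$.

Integration by parts gives, for $\phi$ of polynomial growth together with its gradient,
\begin{equation}
\label{eq:ibp}
\E[w_i\phi]=\E[\xi_i\phi-\nabla_i\phi],\qquad
\E[w_i|\cF_k]=
\begin{cases}
\E[\xi_i|\cF_k],&i<k,\\
\nabla_i\log(\rho_k/\Psi^X_k),&i\ge k.
\end{cases}
\end{equation}
In particular,
\begin{equation}
\label{eq:score}
\nabla\log\nu_k=\hL_k-\nabla W+\mu_k,\qquad \mu_k=\E[w_k|\cF_k]-z_k.
\end{equation}
Set $I_k=\nu_k(|\mu_k|^2)$. Let $\cW$ be the set of integers in $[X-\sigma,X+(M+1)\sigma]$, and $z^*=\max_{k\in\cW}|z_k|$.

\begin{lemma}
\label{lem:local}
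Uniformly in $k\in\cW$,
\[
\E p_k^2+\E(z^*)^2=O_*(\cN),\qquad
\sigma\sum_{i\in\cW}\E|\partial z_i|^2\le\cD+O_*(\eta^2\cN),\qquad
\E I_k=O_*(\eta^2\cN).
\]
\end{lemma}

\begin{proof}
We use repeatedly that $\E|w_i-w_j|^2\le|i-j|\,\cD/\sigma$. Set $\widehat w_k=\sum_j\alpha_jw_{k+j}$, and choose $k_0\in\cW$ with $\E|z_{k_0}|^2\le\cN$. By~\eqref{eq:ibp} with $\phi=p_k$,
\[
\E[S'(\epsilon_k)p_k^2]\le1+\E\big[p_k\,(\Gamma_k+z_{k_0}+w_k-\widehat w_{k_0})^p\big].
\]
Since $\inf S'>0$, we get $\E p_k^2=O_*(\cN)$ for all $k$ within distance $\ell+1$ of $\cW$. The same bound follows for $\E|\xi_k|^2$ and $\E|\Delta W(\omega_k)|$, as both integrands are at most $C(1+p_k^2)$.

For real coefficients $a_j$ supported on these sites, let $Z=\sum a_j\xi_j$. By~\eqref{eq:ibp}, $\E|Z|^2=\E[Z\cdot\sum a_jw_j]+\sum a_j^2\,\E\Delta W(\omega_j)$. Hence
\begin{equation}
\label{eq:linear}
\E\Big|\sum a_j\xi_j\Big|^2\le\E\Big|\sum a_jw_j\Big|^2+O_*(\cN)\sum a_j^2.
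\end{equation}
For $Z=\partial z_i$ we have $\sum a_j^2\le C\ell^{-3}$, so that
\[
\E|\partial z_i|^2\le\sum_j\alpha_j\E|\partial w_{i+j}|^2+O_*(\ell^{-3}\cN).
\]
Summing over $\cW$ gives the second claim, because $\sigma^2\ell^{-3}\le\eta^2$. The bound on $z^*$ follows from $z^*\le|z_{k_0}|+\sum_{\cW}|\partial z_i|$.

Finally, $z_{k-\ell-1}$ involves only sites $i<k$. By~\eqref{eq:ibp},
\[
\mu_k=\E\big[(w_k-\widehat w_{k-\ell-1})+(z_{k-\ell-1}-z_k)\,\big|\,\cF_k\big].
\]
Applying~\eqref{eq:linear} to the second difference, $\E|\mu_k|^2\le C\ell\cD/\sigma+O_*(\cN/\ell)=O_*(\eta^2\cN)$.
\end{proof}

\paragraph{Sums and integrals.}
Suppose that $|f|+|\partial_yf|\le K(1+|z|^2)$ and $|\partial_zf|\le K(1+|z|)$, as is the case for $Q$, $\cY$ and $|z|^2$. Lemma~\ref{lem:local} gives $\E\max_\cW|\partial z_i|^2=O_*(\cN/\sigma)$, and therefore
\begin{equation}
\label{eq:riemann}
\E\Big|\sum_kd_kf(y_k,z_k)-\int_0^1f(y,z)\,dy\Big|=O_*(\eta\cN).
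\end{equation}
Moreover, since $g(y)\le y'$ on $(0,M)$,
\begin{equation}
\label{eq:diss}
\E\int_0^1g\,|z'|^2\,dy\le\E\int_0^M\Big|\frac{dz}{dx}\Big|^2dx\le\cD+O_*(\eta\cN).
\end{equation}

\begin{lemma}
\label{lem:site}
Almost surely, $\|\nu_k-\psi_{\hL_k}\|_{L^1}\le CI_k^{1/2}$ if $\hL_k\in B(\Lambda_0,3b)$. In all cases,
\[
|\nu_k(p)-v(\hL_k)|+|\nu_k(\pi)-P(\hL_k)|\le C\big(I_k^{1/2}+\tau(z_k)\big).
\]
\end{lemma}

\begin{proof}
We omit the index $k$. The identity $\nu(p\,\partial_p\log\nu)=-1$ and~\eqref{eq:score} give $\nu(S'p^2)=1+\nu(p(\hL^p+\mu^p))$. Thus $\nu(p^2)\le C(1+|z|^2+I)$. This settles the case $I\ge1$. It also settles the case $\hL\notin B(\Lambda_0,3b)$, in which $|z|\ge2b$ and $1+|z|\le C\tau(z)$.

Assume now that $I\le1$ and $\hL\in B(\Lambda_0,3b)$. In the coordinates $(r,p,\epsilon)$, $\psi_{\hL}$ is a product of three one-dimensional densities. By Assumption~\ref{ass:pot}, the smaller tail of each of them at any point is at most $C$ times the density at this point. Each factor thus satisfies the $L^1$ Poincar\'e inequality, and so does the product. In these coordinates, the gradient of $f=\nu/\psi_{\hL}$ is bounded by $C(1+|p|)|\mu|f$. Hence
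\[
\|\nu-\psi_{\hL}\|_{L^1}\le C\nu\big((1+|p|)|\mu|\big)\le CI^{1/2}.
\]
This also gives the estimate for the bounded function $\pi$. The vector field $\partial_p+p\,\partial_e$ is divergence free and annihilates $W$. Applying it to $\log\nu$ and averaging gives $\hL^p+\hL^e\nu(p)=-\nu(\mu^p+p\mu^e)$. This is the estimate for $p$, since $v=-\hL^p/\hL^e$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:time}}

\paragraph{Derivatives of the marginal entropies.}
We use the following standard fact; see~\cite[Section~7.4]{BKRS} and~\cite[Chapter~10]{AGS}. Let a curve of probability densities solve $\partial_tf=\nabla\cdot(\mathsf A\nabla f-\mathsf bf)$, with $\mathsf A$ constant and positive definite and $\iint|\mathsf b|^2f<\infty$. Suppose that $f(0)$ has finite entropy and second moment. Then the Fisher information of $f$ is integrable in time, and $\int f\log f$ is absolutely continuous with derivative $\int(\mathsf b-\mathsf A\nabla\log f)\cdot\nabla f$.

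This applies to every $\rho_k$, the drift being the conditional expectation of the drift of~\eqref{eq:dyn} given $\cF_k$. Let $w_i^k=\E[w_i|\cF_k]$ for $i\ge k$, and $w_i^k=0$ for $i<k$. Let $\mathcal A=\sum_i(J_{i-1}-J_i)\cdot\nabla_i$ be the Hamiltonian vector field. Adding It\^o's formula for $-\log\Psi_k^X$, and using $\nabla_i\log\rho+\nabla W(\omega_i)=w_i+\Gamma_i$, we obtain
\begin{equation}
\label{eq:dHk}
\dot H_k=\E\Big[\mathcal A\log\frac{\rho_k}{\Psi^X_k}\Big]
-\sigma\sum_{i=2}^{N+1}\E[\partial w_i\cdot\partial w_i^k]
-\sigma\sum_{i=2}^{N+1}\partial\Gamma_i\cdot\E[\partial w_i^k].
\end{equation}
Only $k=1$ and the indices with $d_k>0$ matter below.

\paragraph{Contribution of the noise.}
The second term of~\eqref{eq:dHk} is $-\cD$ for $k=1$. For $k\ge2$, the summands with $i>k$ equal $\E|\partial w_i^k|^2\ge0$. The term is then at most $-\sigma\E[\partial w_k\cdot(z_k+\mu_k)]$. Since $\sigma d_k\le C\lambda^2$, Young's inequality bounds the total contribution of these terms to $\dot\cH$ by
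\begin{equation}
\label{eq:noise1}
-(1-\lambda)\cD+C\lambda^3\sum_kd_k\E|z_k|^2+O_*(\eta\cN).
\end{equation}

For the third term, set $\Xi_i=\Theta'(\Gamma_i)-\Theta'(\Lambda_0)$. By Lemma~\ref{lem:profile}, $\sigma\partial\Gamma_i-\Xi_{i-1}$ is $O(\eta)$, and it vanishes when $d_i=0$. Replacing $\sigma\partial\Gamma_i$ by $\Xi_{i-1}$ costs $O_*(\eta\cN)$, because $\sum_\cW\E|\partial w_i|=O_*(\cD^{1/2})$. We then sum by parts and use $\E w_i=\E z_i+\E\mu_i$. The third term equals
\begin{equation}
\label{eq:noise2}
\sum_{i\ge k}d_i\,\Gamma'(y_i)\cdot\Theta''(\Gamma_i)\,\E z_i+O_*(\eta\cN).
\end{equation}

\paragraph{Contribution of the Hamiltonian dynamics.}
Set $\Phi_k=\E[\mathcal A\log\rho_k]$ and $\bar J_i=\E J_{i-1}-F(\Gamma_i)$. We have $\mathcal AW(\omega_i)=0$ and $\Lambda_0\cdot J_N=0$. Besides, \eqref{eq:Pi} and $\Pi(\Lambda_0)=0$ give $\sum_{i>k}\partial\Gamma_i\cdot F(\Gamma_i)=-\Gamma_k\cdot F(\Gamma_k)+O(1/\sigma)$. After a summation by parts, the first term of~\eqref{eq:dHk} is therefore
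\begin{equation}
\label{eq:ham}
\Phi_k-\Gamma_k\cdot\bar J_k-\sum_{i\ge k}d_i\,\Gamma'(y_i)\cdot\bar J_i+O_*(\eta\cN).
\end{equation}
For $k=1$, the first two terms vanish. Indeed, $\mathcal A$ is divergence free, and $\Lambda_*\cdot J_0=\Pi(\Lambda_*)$ because $\Lambda_*$ has the velocity of the piston.

For $k\ge2$, $\Phi_k$ is the flow of information through the bond $(k-1,k)$. On functions of $\omega_k,\dots,\omega_N$, the field $\mathcal A$ is the sum of a divergence free field depending only on these variables and of $-p_{k-1}T_k$, where $T_k=\partial_{r_k}-\pi_k\partial_{e_k}$. Since $T_k$ is also divergence free, $\E[T_k\log\rho_k|\cF_{k+1}]=0$. Therefore
\[
\Phi_k=-\E\Big[\big(\nu_{k-1}(p)-v(\hL_k)\big)\,T_k\log\rho_k\Big].
\]
By~\eqref{eq:score} and $T_kW(\omega_k)=0$, we have $|T_k\log\rho_k|\le C(1+|z_k|+|\mu_k|)$. By Lemmas~\ref{lem:local} and~\ref{lem:site},
\begin{equation}
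\label{eq:velocity}
|\nu_{k-1}(p)-v(\hL_k)|\le C\tau(z_k)+R_k,\qquad \E R_k^2=O_*(\eta^2\cN).
\end{equation}
It follows that $|\Phi_k|\le C\,\E[\tau(z_k)(1+|z_k|)]+O_*(\eta\cN)$.

It remains to compute the mean of $J_{k-1}=(-p_{k-1},\pi_k,p_{k-1}\pi_k)$. Conditioning on $\cF_k$ and using~\eqref{eq:velocity}, we replace $p_{k-1}$ by $v(\hL_k)$. Conditioning next on $\cF_{k+1}$ and using Lemma~\ref{lem:site}, we replace $\pi_k$ by $P(\hL_k)$. As $\pi$ and $v$ are bounded,
\[
|\E J_{k-1}-\E F(\hL_k)|\le C\,\E\tau(z_k)+O_*(\eta\cN).
\]

\paragraph{Conclusion.}
Sum~\eqref{eq:noise2} and~\eqref{eq:ham} with the weights of~\eqref{eq:H}. The vector $\Gamma'(y_i)$ receives the factor $1+\lambda y_i$, and becomes $\lambda\theta(y_i)$. Adding~\eqref{eq:noise1} and choosing $C_Q$ large enough,
\[
\dot\cH\le-(1-\lambda)\cD+\lambda\sum_kd_k\,\E Q(y_k,z_k)+O_*(\eta\cN).
\]
The result follows from~\eqref{eq:riemann}. \qed

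\subsection{Proof of Proposition~\ref{prop:shift}}

\paragraph{Reduction to a pathwise bound.}
For $\widetilde X\in[X,X+C\sqrt\sigma]$, set $\widetilde y_k=y((k-\widetilde X)/\sigma)$ and
\[
h(\widetilde X)=\sum_{k=1}^N(1+\lambda\widetilde y_k)\log\frac{\nu_k}{\psi_{\Gamma(\widetilde y_k)}}(\omega_k).
\]
A summation by parts shows that $\cH(\rho,\widetilde X)=\E h(\widetilde X)$. After conditioning on an event of probability $q$, the marginal densities are at most $\rho_k/q$. The weights in~\eqref{eq:H} are nonnegative with sum $1+\lambda$, so that
\[
\cH^+\le\E\,h(X+\sqrt\sigma\,\gamma)+(1+\lambda)\log2.
\]
Since $\gamma\ge0$ and $\sigma^{-1/2}\le\eta$, it is enough to prove that, for almost every $\widetilde X$,
\begin{equation}
\label{eq:goal}
\E\big(h'(\widetilde X)-\lambda Y(z)\big)_+=O_*(\eta\cN).
\end{equation}
Let $\widetilde d_k=\sigma^{-1}y'((k-\widetilde X)/\sigma)$ and $\tL_k=(\Gamma+\theta)(\widetilde y_k)$. Differentiating $h$ and using the definition of $\theta$,
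\begin{equation}
\label{eq:hprime}
h'(\widetilde X)=\lambda\sum_k\widetilde d_k\Big(G\big(\tL_k|\Gamma(\widetilde y_k)\big)-L_k\Big),
\qquad L_k=\log\frac{\nu_k}{\psi_{\tL_k}}(\omega_k).
\end{equation}
We have to bound $\sum\widetilde d_kL_k$ from below.

\paragraph{Test functions.}
Let $R=|\log\eta|$. When $\hL_k\in B(\Lambda_0,3b)$, let $\phi_k^1+\eta$ be the truncation to $[-R,R]$ of $\log(\psi_{\hL_k}/\psi_{\tL_k})$. Define also
\[
\phi_k^2=2c_1(\hL_k-\tL_k)\cdot(\nabla W-\tL_k)-c_1|\hL_k-\tL_k|^2,\qquad
\phi_k=\varphi(\hL_k)\,\phi_k^1+(1-\varphi(\hL_k))\,\phi_k^2.
\]
Both $\rme^{\phi^1_k}$ and $\rme^{\phi_k^2}$ have mean at most $1$ under $\psi_{\tL_k}$, the latter by~\eqref{eq:subG}. By convexity, so does $\rme^{\phi_k}$. Thus $\E[\rme^{\phi_k(\omega_k)-L_k}|\cF_{k+1}]\le1$. As $0\le\sigma\widetilde d_k\le1$, Jensen's inequality and successive conditioning give $\E\exp(\sigma\sum\widetilde d_k(\phi_k(\omega_k)-L_k))\le1$. Hence
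\begin{equation}
\label{eq:s1}
\E\Big(\sum_k\widetilde d_k\big(\phi_k(\omega_k)-L_k\big)\Big)_+\le\frac1\sigma.
\end{equation}

The variables $\phi_k(\omega_k)-\nu_k(\phi_k)$ are martingale differences as $k$ decreases. They are bounded by $2R+C(1+z^*)(|\xi_k|+\nu_k(|\xi_k|))$. The Burkholder--Davis--Gundy inequality in $L^1$, the Cauchy--Schwarz inequality and Lemma~\ref{lem:local} yield
\begin{equation}
\label{eq:s2}
\E\Big|\sum_k\widetilde d_k\big(\phi_k(\omega_k)-\nu_k(\phi_k)\big)\Big|=O_*(\sigma^{-1/2}\cN).
\end{equation}

\paragraph{Conditional means.}
If $\hL_k\in B(\Lambda_0,3b)$, then $2\hL_k-\tL_k\in B(\Lambda_0,7b)$, so that $\int\psi_{\hL_k}^2/\psi_{\tL_k}\le C$. Truncating the log-likelihood ratio therefore lowers its mean under $\psi_{\hL_k}$ by at most $C\rme^{-R}$. With Lemma~\ref{lem:site},
\[
\nu_k(\phi_k^1)\ge G(\tL_k|\hL_k)-C\eta-CRI_k^{1/2}.
\]
On the other hand, \eqref{eq:score} implies $|\nu_k(\nabla W)-\hL_k|\le I_k^{1/2}$ in all cases, which bounds $\nu_k(\phi_k^2)$ from below. Altogether,
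\begin{equation}
\label{eq:s3}
\nu_k(\phi_k)\ge\chi(\hL_k,\tL_k)-C\eta-C(R+|z_k|)I_k^{1/2}.
\end{equation}

By \eqref{eq:hprime}--\eqref{eq:s3}, and up to an error which is $O_*(\eta\cN)$ in $L^1$,
\[
h'(\widetilde X)\le\lambda\sum_k\widetilde d_k\,\cY\big(\widetilde y_k,\hL_k-\Gamma(\widetilde y_k)\big).
\]
The function $y'$ has bounded variation, so $\sum|\widetilde d_k-d_k|+\max|\widetilde y_k-y_k|=O_*(\sigma^{-1/2})$. The tildes can thus be removed at the cost $O_*(\sigma^{-1/2})(1+(z^*)^2)$. Now~\eqref{eq:riemann} gives~\eqref{eq:goal}. \qed

\subsection{Proof of Proposition~\ref{prop:macro}}

Denote by $\|\cdot\|$ the norm of $L^2(0,1)$, and let $D(f)=\int_0^1y(1-y)|f'|^2dy$. With $y=(1-\cos\vartheta)/2$, this is the Dirichlet form of a zonal function on the unit two-sphere with its normalized measure. The Poincar\'e, Ladyzhenskaya and sharp Sobolev~\cite{Beckner} inequalities on the sphere read
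\begin{equation}
\label{eq:sphere}
\operatorname{Var}f\le\tfrac12D(f),\qquad
\|f\|_4^4\le C\|f\|^2\big(\|f\|^2+D(f)\big),\qquad
\|f\|_4^2\le\|f\|^2+D(f).
\end{equation}
The next lemma is a form of the nonlinear Poincar\'e inequality of Kang and Vasseur~\cite{KV}. We include a short proof.

\begin{lemma}
\label{lem:KV}
For each $C_1$, there are $c_3,C_3>0$ such that, for real functions $f$ with $\|f\|\le C_1$,
\[
\frac23\int f^3+(1+c_3)\int f^2\le(1-c_3)D(f)+C_3\,q^2,\qquad q=\int f^2+2\int f.
\]
\end{lemma}

\begin{proof}
Write $D=D(f)$, $U=\frac23\int f^3+\int f^2$ and $s=\|1+f\|$, so that $q=s^2-1$. By the Sobolev inequality, $\int(1+f)^3\le s(s^2+D)$. Hence
\[
U=\frac23\int(1+f)^3-s^2+\frac13\le\frac23\,sD+\frac13(s-1)^2(2s+1).
\]
If $s\le9/8$, this gives $U\le\frac34D+Cq^2$. If $s>9/8$, then $q>1/4$, and the same bound follows from $\int|f|^3\le C(1+D)^{1/2}$.

It remains to add a small multiple of $\|f\|^2$. This is possible whenever $\|f\|^2\le C(D+q^2)$, so we may assume that $D+q^2$ is small. The mean $m=\int(1+f)$ satisfies $\big||m|-1\big|\le|m^2-1|\le|q|+D/2$. If $m\ge0$, then $\|f\|^2=\operatorname{Var}f+(m-1)^2\le C(D+q^2)$. If $m<0$, then $f$ is close to $-2$ in $L^4$, and $U+\frac16\|f\|^2$ is close to $-2/3$, hence negative.
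\end{proof}

\paragraph{Pointwise bounds.}
For $|z|\le b$ the cut-offs are inactive. Using~\eqref{eq:Pi},
\begin{align*}
\cY&=-G(\Gamma|\Gamma+z)+\theta\cdot\big(G'(\Gamma+z)-G'(\Gamma)\big),\\
Q+c\cY&=\Theta(\Gamma|\Gamma+z)-\theta\cdot\big(\Theta'(\Gamma+z)-\Theta'(\Gamma)-\Theta''(\Gamma)z\big)+C_Q\lambda^2|z|^2.
\end{align*}
Here $\Theta(\Gamma|\Gamma+z)=\frac12\Theta''(\Gamma)[z,z]+\frac13\Theta'''(\Gamma)[z,z,z]+O(|z|^4)$. Up to $O(\lambda^2)$, the matrix $\Theta''(\Gamma)$ vanishes on $\n$ and is negative definite on $\n^\perp$, while $\theta=-\lambda\n$. Write $z=\zeta\n+z^\perp$. Taylor's formula and Young's inequality give
\begin{gather}
Q+c\cY\le-\frac{|z^\perp|^2}{C}+\frac\kappa3\zeta^3+\frac{\kappa\lambda}2\zeta^2+C\big(\lambda^2|z|^2+|z|^4\big),\label{eq:p1}\\
\Big|\cY+\frac{g_0}2(\zeta^2+2\lambda\zeta)\Big|\le C\big(|z^\perp|(|z|+\lambda)+\lambda^2|z|+|z|^3\big).\label{eq:p2}
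\end{gather}
For $|z|>b$ we have $|Q|+|\cY|\le C|z|^2$, so both bounds hold for all $z$ after increasing $C$. Since $\chi(\Lambda,\Lambda')\ge|\Lambda-\Lambda'|^2/C$, we also have, for all $z$,
\begin{equation}
\label{eq:p3}
Q+c\cY\le C|z|^2,\qquad \cY\le C\lambda^2-|z|^2/C.
\end{equation}

\paragraph{Large deviations from the profile.}
By~\eqref{eq:p3}, there is $C_1$ such that $\|z\|\ge C_1\lambda$ implies $Y(z)\le-\|z\|^2/C$. In this case $\gamma=c+C_2$. For $C_2\ge c$ large enough, $\int Q+\gamma Y\le-\|z\|^2$, which is stronger than the claim.

\paragraph{Small deviations.}
Suppose now that $z=\lambda Z$ with $\|Z\|\le C_1$. Set $f=\n\cdot Z$ and $E=\|Z\|^2+D(Z)$. By~\eqref{eq:sphere}, $\|Z\|_3^3+\|Z\|_4^4\le CE$. The choice of $\gamma$ ensures that $(\gamma-c)Y\le-c|Y|/2$. So~\eqref{eq:p1} gives
\begin{equation}
\label{eq:scaled}
\frac{2}{\kappa\lambda^3}\Big(\int Q+\gamma Y\Big)
\le\frac23\int f^3+\int f^2+C\lambda E-\frac1{C\lambda}\Big(\|Z^\perp\|^2+\frac{|Y|}{\lambda^2}\Big).
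\end{equation}
Let $q$ be as in Lemma~\ref{lem:KV}. By~\eqref{eq:p2}, $|q|\le C(\lambda^{-2}|Y|+\|Z^\perp\|+\lambda\|Z\|+\lambda E)$. We also have $|q|\le C\|Z\|$. Multiplying these bounds,
\[
q^2\le C\big(\lambda^{-2}|Y|+\|Z\|\,\|Z^\perp\|+\lambda E\big).
\]
For small $\lambda$, the term $C_3q^2$ is thus absorbed by half of the last term of~\eqref{eq:scaled}, up to $C\lambda E$. By Lemma~\ref{lem:KV}, the right-hand side of~\eqref{eq:scaled} is then at most
\[
(1-c_3/2)\,D(Z)-(c_3/2)\,\|Z\|^2.
\]
We conclude by multiplying by $\kappa\lambda^4/2$, since $\frac12\kappa\lambda^4D(Z)=(1+O(\lambda^2))\int g|z'|^2$. \qed

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:hydro}}

Choose $u_{\max}$ so that the previous results apply and $\lambda\le c_2/2$. Let $\gamma$ be as in Proposition~\ref{prop:macro}. The three propositions, together with~\eqref{eq:riemann} and~\eqref{eq:diss}, give for small $\eta$
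\begin{equation}
\label{eq:drift}
\dot\cH+\frac{\cH^+-\cH}{\sqrt\sigma}\le-c_2\lambda^2(\cN-1)+O_*(\eta\cN)\le\delta,
\end{equation}
where $\delta=O_*(\eta)$ depends on neither $\rho$ nor $X$.

\paragraph{Tracking the shock.}
Take a Poisson clock of rate $a=\sigma^{-1/2}$, independent of the chain. Let $X_0=2\sigma$. At each ring, increase $X$ by $\sqrt\sigma\,\gamma$, where $\gamma$ is computed from the current configuration and the current value of $X$. This does not affect the chain. We stop at the time $T$ of ring number $\lfloor2at\rfloor+1$. For a suitable constant $C_4$ and $n=\lceil C_4t\rceil$, we then have $X+(M+3)\sigma\le n$ throughout. Assume that $N>2n$.

Let $\widehat\rho_s$ be the law of $\omega(s)$ given the path of $X$ up to time $s$, and let $\cH_s=\cH(\widehat\rho_s,X_s)$. Between two rings, $\widehat\rho_s$ solves the Fokker--Planck equation of~\eqref{eq:dyn}. At a ring, it is conditioned on the value of $\gamma$. It always has finite entropy and moments.

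Start from any such pair $(\rho,X)$, and let $\cH(s)$ be the value of the functional at time $s$ in the absence of rings. At the minimum of $s$ and the first ring, the mean of the functional is
\begin{multline*}
\rme^{-as}\cH(s)+\int_0^sa\,\rme^{-as'}\cH^+(s')\,ds'\\
=\cH(0)+\int_0^s\rme^{-as'}\big(\dot\cH+a(\cH^+-\cH)\big)\,ds'
\le\cH(0)+\delta\int_0^s\rme^{-as'}ds'.
\end{multline*}
The last integral is the mean elapsed time. Iterating, we get $\E\cH_{s\wedge T}\le\cH_0+\delta s$, where $\E$ now averages over the chain and the clock. Initially, $\rho(0)$ and $\Psi^{X_0}$ differ on $O_*(\sigma)$ sites, so $\cH_0=O_*(\eta t)$.

By Markov's inequality, the event $\{T>t\}$ has probability at least $1/2$. It depends only on the clock, so conditioning on it does not change the law of the chain. Write $\overline\E$ for the conditioned expectation, and $\mathsf H_s=H(\widehat\rho_s|\Psi^{X_s})\le\cH_s$. We have proved that
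\begin{equation}
\label{eq:random}
\overline\E\,\widehat\rho_s=\rho(s),\qquad \overline\E\,\mathsf H_s=O_*(\eta t),\qquad 0\le s\le t.
\end{equation}

\paragraph{Location of the shock.}
Let $\Psi$ be a product of Gibbs densities with parameters in $B(\Lambda_0,b)$. Let $Z$ be a sum of at most $m$ translates of a local function of linear growth, with bounded coefficients. Then $\log\Psi(\rme^{s(Z-\Psi(Z))})\le Cms^2$ for small $|s|$, where $C$ now also depends on the function. The entropy inequality gives
\begin{equation}
\label{eq:conc}
\int|Z-\Psi(Z)|\,\rho\le C\Big(\sqrt{m\,(1+H(\rho|\Psi))}+H(\rho|\Psi)\Big).
\end{equation}

Let $a_i=1$ for $i\le n$, and let $a_i$ decrease linearly to $0$ at $i=2n$. Set $L(s)=\sum_{i\le2n}a_i(r_i(s)-\cV_0)$. The first component of~\eqref{eq:dyn} gives
\[
L(t)-L(0)=-ut+\frac1n\int_0^t\Big(\sum_{i=n}^{2n-1}p_i+\sigma\,\partial_rW(\omega_{2n})-\sigma\,\partial_rW(\omega_n)\Big)ds
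-\frac{\sqrt{2\sigma}}{n}\sum_{i=n}^{2n-1}B_i^r(t).
\]
The function $\partial_rW$ is bounded, and the momenta in this formula are centred under $\Psi^{X_s}$. By~\eqref{eq:random} and~\eqref{eq:conc}, $\overline\E|L(t)+ut|=O_*(\eta^{1/2}t)$.

On the other hand, the mean of $L$ under $\Psi^X$ is $(\cV_*-\cV_0)X+O_*(\sigma)$. The same two estimates give $\overline\E|L(t)-(\cV_*-\cV_0)X_t|=O_*(\eta^{1/2}t)$. Since $u=c(\cV_0-\cV_*)>0$,
\begin{equation}
\label{eq:location}
\overline\E|X_t-ct|=O_*(\eta^{1/2}t).
\end{equation}

\paragraph{Conclusion.}
The products $\Psi^{X_t}$ and $\Psi_t$ differ on at most $m=|X_t-ct|+M\sigma+2$ sites. The logarithm of their ratio is at most $C\sum(1+|\omega_i|)$, the sum being over these sites. By~\eqref{eq:conc},
\[
H(\widehat\rho_t|\Psi_t)=\mathsf H_t+\int\widehat\rho_t\log\frac{\Psi^{X_t}}{\Psi_t}\le C(\mathsf H_t+m).
\]
The convexity of the relative entropy, \eqref{eq:random} and~\eqref{eq:location} now give
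\[
H(\rho(t)|\Psi_t)=O_*(\eta^{1/2}t)\le K\eta^{1/3}t,
\]
which proves Theorem~\ref{thm:main}. Corollary~\ref{cor:hydro} follows from the theorem at time $nt$ and from~\eqref{eq:conc} with $\Psi=\Psi_{nt}$. \qed

\end{document}
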